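# A short convergence proof for the randomized symmetric Gauss-Seidel method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the convergence theorem of Sha and Zhang for the randomized symmetric Gauss-Seidel (RSGS) method, applied to least squares problems of full column rank. The error after each iteration is compared with the error at one trial point, chosen so that the sampling probabilities cancel. Counting the visits to the middle column then gives all three of their bounds at once, with the same constants, for $n\ge3$ columns. For $n\le2$ the method is exact after one iteration, while the published bounds can be undefined or negative.

**Keywords:** randomized symmetric Gauss-Seidel; linear least squares; adaptive sampling; convergence in expectation

**Mathematics Subject Classification:** 65F10

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have full column rank and let $b\in\mathbb R^m$. The least squares problem
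$$\min_{x\in\mathbb R^n}\|Ax-b\|_2 \tag{1.1}$$
has the unique solution $x_*=A^\dagger b$. We write $A_i$ for the $i$-th column of $A$, $e_i$ for the $i$-th coordinate vector, and
$$f(x)=\|x-x_*\|_{A^\top A}^2=\|A(x-x_*)\|_2^2,\qquad \lambda=\lambda_{\min}(A^\top A).$$

Following the randomized Kaczmarz method of Strohmer and Vershynin [1], Leventhal and Lewis [2] analyzed a Gauss-Seidel iteration that minimizes $f$ along one random coordinate at a time. Niu and Zheng [3] chose coordinate $i$ with probability proportional to $(A_i^\top r_k)^2$, where $r_k=b-Ax_k$. The RSGS method of Sha and Zhang [4] updates coordinates $i$ and $n-i+1$ together.

The convergence theorem for RSGS [4, Theorem 1] is expressed through the quantities
$$\gamma_d=\|A\|_F^2-d\min_{1\le i\le n}\|A_i\|_2^2,\qquad q_d=1-\frac{\lambda}{\gamma_d},\qquad d=0,1,2. \tag{1.2}$$
It consists of one bound for even $n$ and two for odd $n$. For $n\ge3$ they can be written together as
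$$\mathbb E f(x_{k+1})\le q_0\,q_1^{\ell}\,q_2^{k-\ell}f(x_0),\qquad
\ell=\begin{cases}0,& n\text{ even},\\ \lceil k/2\rceil,& n\text{ odd}.\end{cases} \tag{1.3}$$

We prove (1.3) from one expansion of a square and one count. The first iteration and all parities of $n$ and $k$ are covered by the same argument, and no earlier convergence result is used.

Section 2 discusses earlier proofs and the origin of the ideas used here. Section 3 recalls the method and proves the theorem. Section 4 contains two small examples, and Section 5 concludes.

## 2. Related work

The proof of Sha and Zhang [4] is the only earlier proof of (1.3) that we know. It computes the exact gain of the two-column update, bounds it below by one-column gains (their Lemma 1), and estimates the resulting sum of fourth powers by Radon's inequality (their Lemma 2). It then conditions on two iterations at a time, with a case distinction for the middle column. There are two separate base cases, the first of which relies on [3, Theorem 2.2]. Our trial point replaces the exact gain and both lemmas. Our count replaces the two-step recursion and its base cases. As in [4], we use that the update is a minimization and that the middle column is never chosen twice in succession.

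Stich, Raj and Jaggi [5, Section 2.1] analyzed coordinate descent with a step size inversely proportional to the sampling probability. Our trial point is a step of this kind, and Lemma 1 below is their calculation specialized to the probabilities of [3]. Here the step serves only as a competitor for the block update.

Nutini et al. [6, 7] studied deterministic greedy rules by maximizing a product of contraction factors over the index sequences that can occur. We use this idea for a randomized rule. To do so, we divide the error by the product of the factors before taking expectations. This is a standard supermartingale device, found for example in Robbins and Siegmund [8].

The improvement that comes from the vanishing of the last updated entry of $A^\top r_k$ appears in Bai and Wu [9] and in [3]. Gower et al. [10] studied adaptive sampling for general sketch-and-project methods. More recently, Coleman [11] gave refined one-step estimates for single-coordinate residual-weighted sampling. These estimates use the exact gain of an update, which we do not need to compute.

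## 3. The randomized symmetric Gauss-Seidel method

For $1\le i\le n$, define the block $B(i)=\{i,n-i+1\}$. The distinct blocks partition $\{1,\dots,n\}$. Each has two elements, except for the block of the middle index $(n+1)/2$ when $n$ is odd.

**Algorithm 1** (RSGS [4]). Given $x_0\in\mathbb R^n$, repeat the following for $k=0,1,2,\dots$

1. Put $s=A^\top r_k$ and choose $i_k=i$ with probability $(s_i^2+s_{n-i+1}^2)/(2\|s\|_2^2)$.
2. Obtain $x_{k+1}$ by changing the coordinates of $x_k$ in $B(i_k)$ so that
$$A_j^\top r_{k+1}=0\qquad\text{for all } j\in B(i_k). \tag{3.1}$$

If $s=0$, then $x_k=x_*$. In that case we set $i_k=1$, and the iterate stays fixed. We write $\mathbb E_k$ for expectation conditional on $i_0,\dots,i_{k-1}$.

Equations (3.1) are the normal equations for minimizing $f$ over the coordinates in $B(i_k)$, so $x_{k+1}$ is that minimizer. It depends on $i_k$ only through its block, and a block $B$ is selected with probability $\sum_{i\in B}s_i^2/\|s\|_2^2$. We may therefore draw $i_k$ according to
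$$\mathbb P(i_k=i\mid i_0,\dots,i_{k-1})=s_i^2/\|s\|_2^2 \tag{3.2}$$
without changing the law of the iterates, and we do so from now on.

For $n\ge3$ we have $\gamma_2\ge\min_i\|A_i\|_2^2\ge\lambda$, and hence
$$0\le q_2\le q_1\le q_0<1.$$

**Lemma 1.** *Let $n\ge3$ and $d\in\{0,1,2\}$. If at least $d$ entries of $s=A^\top r_k$ vanish, then $\mathbb E_k f(x_{k+1})\le q_d f(x_k)$.*

*Proof.* We may assume $s\ne0$. Put $h=\|s\|_2^2/\gamma_d$. Since $s=A^\top A(x_*-x_k)$, we have $\|s\|_2^2\ge\lambda f(x_k)$. If $i_k=i$, then $s_i\neq0$ by (3.2), and the minimality of $x_{k+1}$ gives
$$f(x_{k+1})\le f\Big(x_k+\frac{h}{s_i}e_i\Big)=f(x_k)-2h+\frac{h^2\|A_i\|_2^2}{s_i^2}.$$
Averaging with the probabilities (3.2) cancels the denominators $s_i^2$. Since $\sum_{i:\,s_i\ne0}\|A_i\|_2^2\le\gamma_d$,
$$\mathbb E_k f(x_{k+1})\le f(x_k)-2h+\frac{h^2\gamma_d}{\|s\|_2^2}=f(x_k)-h\le q_d f(x_k).\qquad\square$$

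**Theorem 1** (Sha and Zhang [4]). *Let $A\in\mathbb R^{m\times n}$ have full column rank, with $n\ge3$. For every $b$, $x_0$ and $k\ge0$, the iterates of Algorithm 1 satisfy*
$$\mathbb E\|x_{k+1}-A^\dagger b\|_{A^\top A}^2\le q_0\,q_1^{\ell}\,q_2^{k-\ell}\,\|x_0-A^\dagger b\|_{A^\top A}^2,$$
*where $\ell=0$ for even $n$ and $\ell=\lceil k/2\rceil$ for odd $n$. In particular, $x_k\to A^\dagger b$ in mean square.*

*Proof.* Put $d_0=0$ and $d_k=|B(i_{k-1})|$ for $k\ge1$. By (3.1), Lemma 1 applies at iteration $k$ with $d=d_k$. To avoid division by zero, fix $\varepsilon>0$ and set $\rho_d=q_d+\varepsilon$. The product $\rho_{d_0}\cdots\rho_{d_k}$ is determined by $i_0,\dots,i_{k-1}$, so Lemma 1 gives
$$\mathbb E\,\frac{f(x_{k+1})}{\rho_{d_0}\cdots\rho_{d_k}}\le\mathbb E\,\frac{f(x_k)}{\rho_{d_0}\cdots\rho_{d_{k-1}}}\le\dots\le f(x_0). \tag{3.3}$$

The middle index does not exist for even $n$. For odd $n$, it is never chosen twice in succession, by (3.1) and (3.2). Thus at most $\ell$ of $d_1,\dots,d_k$ equal $1$, and the others equal $2$. As $\rho_2\le\rho_1$, the first denominator in (3.3) is at most $\rho_0\rho_1^\ell\rho_2^{k-\ell}$. Therefore
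$$\mathbb E f(x_{k+1})\le\rho_0\,\rho_1^\ell\,\rho_2^{k-\ell}f(x_0).$$
Letting $\varepsilon\to0$ proves the bound. It is at most $q_0^{k+1}f(x_0)$, which tends to zero. $\square$

**Remark 1.** The three bounds of [4, Theorem 1] are the cases $\ell=0$, $\ell=k/2$ and $\ell=(k+1)/2$. That theorem is printed without a restriction on $n$. If $n\le2$, there is only one block, so $x_1=x_*$. The printed bounds then hold trivially whenever their right-hand sides are defined and nonnegative. Thus we have proved every valid case of the printed statement. Example 1 shows that some restriction is necessary.

## 4. Numerical examples

Both examples are computed exactly, and neither is needed for the proof.

**Example 1** (two columns). Let $A=\operatorname{diag}(4,5)$ and $x_0\ne x_*$. Then $\lambda=16$, $\gamma_0=41$ and $\gamma_2=9$, so $q_0=25/41$ and $q_2=-7/9$. For $k=1$, the right-hand side of (1.3) is negative, while the left-hand side is zero. For $A=I_2$ we have $\gamma_2=0$, and $q_2$ is undefined.

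**Example 2** (the middle column). Let $u=(1,1,0,1,1)^\top$, and let $A\in\mathbb R^{9\times5}$ consist of the rows of $I_5$, two copies of $u^\top$, and two copies of $e_3^\top$. Then
$$A^\top A=I_5+2uu^\top+2e_3e_3^\top,\qquad\lambda=1,\qquad q_1=\tfrac{11}{12},\qquad q_2=\tfrac89.$$
Take $b=0$ and $x_0=(1,-1,1,-1,1)^\top$. With probability $9/13$ the middle index is chosen first, giving $x_1=(1,-1,0,-1,1)^\top$ and $f(x_1)=4$. The next iteration gives
$$x_2=(\tfrac45,-1,0,-1,\tfrac45)^\top\quad\text{or}\quad x_2=(1,-\tfrac45,0,-\tfrac45,1)^\top,$$
and $f(x_2)=18/5$ in both cases. The contraction factor is $9/10$, which lies strictly between $q_2$ and $q_1$. Hence the conditional one-step estimate with factor $q_2$ can fail after a visit to the middle column. This is why the proof counts those visits.

## 5. Conclusions

For a matrix of full column rank with at least three columns, the RSGS bounds of Sha and Zhang follow from two facts. An iteration is at least as good as one trial step along the sampled coordinate, and the middle column is used in at most every second iteration. The resulting proof keeps the original constants and needs neither the formulas for the two-column update nor the auxiliary results of the original argument.
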